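# Independent Selection Is the Only Ergodic Block Schedule That Keeps Partial Update LMS Stable for All Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic partial update LMS splits the filter coefficients into equal blocks and updates one independently drawn block per iteration. In the absence of noise it converges for every bounded, persistently exciting input, under the step-size bound of full LMS. We ask which other block schedules give such a guarantee for some positive step size. Among stationary ergodic schedules there are none. If the block choices are not i.i.d., then for every step size some deterministic, persistently exciting sequence of regressor vectors makes the error grow exponentially with probability one. The sequence depends only on the step size and the law of the schedule.

For stationary or cyclostationary schedules with constant update probabilities and sufficiently fast $\phi$-mixing, we also find the exact order of the instability. If the choices are $(r-1)$-wise but not $r$-wise independent, the worst growth exponent has order $\mu^{2r-1}$ as the step size $\mu$ tends to zero. For finitely dependent schedules in this class, we obtain a necessary and sufficient stability condition that allows arbitrary subsets of fixed size.

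**Keywords:** partial update LMS, random reshuffling, limited independence, persistence of excitation, Lyapunov exponent.

## 1 Introduction

A partial update LMS filter saves computation by changing only some of its coefficients at each iteration. The rule that selects them will be called the *schedule*. Sequential LMS (S-LMS) visits $P$ blocks of coefficients in cyclic order [4]. Godavarti and Hero [5] exhibited signals on which S-LMS diverges, and proposed Stochastic Partial Update LMS (SPU-LMS), which draws the block uniformly and independently each time. Their Theorem 1 states that noise-free SPU-LMS converges for every persistently exciting input with $\|X_k\|^2\le B$, provided $\mu<2/B$.

Many schedules lie between these two. The blocks can be reshuffled once per sweep, or follow a Markov chain, or be selected by a pseudo-random generator. The failure of S-LMS is attributed in [5] to its order being fixed in advance, so one might expect a little unpredictability to cure it. This paper asks how much of the randomness of SPU-LMS its guarantee needs. The answer is that all of it is needed.

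The closest positive results concern optimization of a fixed objective. There, dependent selection can converge [12] and can even improve on independent selection [8, 14]. An adaptive filter faces a different quadratic at each iteration, and those results do not give a guarantee over all inputs. The stability theorem for mixing signals in [5], which builds on [6], allows dependent inputs but keeps the schedule independent.

The closest negative results, apart from the examples in [5], are the robustness studies of Rupp [11] and Dallinger [2]. They show that LMS variants with time-varying gain matrices can be driven to divergence by worst-case signals. Their criterion is pathwise, so the signal may be fitted to the realized gains. Here the signal is fixed before the schedule is drawn, and it must defeat almost every realization.

The contributions are as follows. All concern the noise-free recursion with bounded deterministic inputs.

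- Every stationary ergodic block schedule that is not i.i.d. diverges almost surely on some persistently exciting input, at every step size. No mixing assumption is needed (Theorem 1 and Corollary 1).
- Under a $\phi$-mixing condition, a schedule whose first dependence involves $r$ times has worst growth exponent $\Theta(\mu^{2r-1})$. For a suitable fixed excitation window, its safe step size at excitation level $\alpha$ is $\Theta(\alpha^{1/(2r-2)})$ (Theorems 2 and 3).
- For finitely dependent schedules over arbitrary subsets of fixed size, with constant update probabilities and periodic law, we identify exactly the independence that stability requires (Corollary 3).
- The general constructions use unrestricted regressor vectors, as in an array. For reshuffling of interleaved blocks, we also prove small-step divergence for a tapped delay line (Proposition 1).

Several ideas in the proofs come from elsewhere. We associate a random walk with the filter and show that dependence drives a probability current. That correlated or periodic forcing can create currents is familiar from ratchets and stochastic pumps [3, 10]. The point proved here is that *every* dependence can be made to do so. We also use absolute probability sequences of stochastic matrices [9, 13], the standard Jensen bound for a sum over paths, and a step-size expansion in the spirit of [1].

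Section 2 describes the algorithm and treats ergodic schedules. Section 3 gives matching bounds for mixing schedules. Section 4 contains examples and Section 5 concludes. The longer proofs are in the appendices.

## 2 Partial Update LMS with a General Schedule

Let the filter have $N\ge2$ taps, of which $M$ are updated per iteration, where $1\le M<N$. A *schedule* is a random sequence $(D_k)_{k\in\mathbb Z}$ of diagonal zero-one matrices of trace $M$. Write $D_k(n)$ for the $n$th diagonal entry and $T$ for the time shift. Throughout, we assume that

$$E[D_k]=\Pi=\operatorname{diag}(p_1,\dots,p_N),\qquad p_n>0,$$

does not depend on $k$. A *block schedule* takes its values among the masks $I_1,\dots,I_P$ of a fixed partition into $P\ge2$ equal blocks.

The algorithm is

$$W_{k+1}=W_k+\mu e_k^*D_kX_k,\qquad e_k=d_k-W_k^HX_k,\qquad d_k=W_{opt}^HX_k. \tag{1}$$

With $V_k=W_k-W_{opt}$ we have $|e_k|=|X_k^HV_k|$ and

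$$V_{k+1}=(I-\mu D_kX_kX_k^H)V_k. \tag{2}$$

The initial error $V_0$ is deterministic. An *input* is a deterministic sequence in $\mathbb C^N$ with $\|X_k\|\le1$; any other bound can be absorbed into $\mu$. The input is *$(K,\alpha)$-exciting* if

$$\frac1K\sum_{i=k}^{k+K-1}X_iX_i^H\ge\alpha I\qquad\text{for all }k\ge0. \tag{3}$$

It is *persistently exciting* if this holds for some $K$ and some $\alpha>0$.

The *order* $r$ of the schedule is the least $m$ for which there are times $t_1<\dots<t_m$ and taps $n_1,\dots,n_m$ with

$$E\prod_{s=1}^mD_{t_s}(n_s)\ne\prod_{s=1}^mp_{n_s}. \tag{4}$$

Put $r=\infty$ if there is no such $m$. Always $r\ge2$. For a block schedule, $r$ is the size of the smallest dependent set of choices, and $r=\infty$ means that the choices are i.i.d. The definition gives the following rule.

**Replacement rule.** *If a function involves the masks at fewer than $r$ distinct times and is affine in each of them separately, its expectation is obtained by replacing each mask by $\Pi$.*

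We record two pathwise facts. For $Q(V)=V^H\Pi^{-1}V$, expansion of (2) gives

$$Q(V_{k+1})=Q(V_k)-2\mu\operatorname{Re}\big(V_k^H\Pi^{-1}D_kX_kX_k^HV_k\big)+\mu^2|e_k|^2X_k^H\Pi^{-1}D_kX_k. \tag{5}$$

Next, for $0\le k-K\le i<k$, (2) gives $|X_i^HV_k|\le|e_i|+\mu\sum_{l=k-K}^{k-1}|e_l|$. Taking the Euclidean norm over $i$ shows that a $(K,\alpha)$-exciting input satisfies

$$\alpha K\|V_k\|^2\le(1+\mu K)^2\sum_{i=k-K}^{k-1}|e_i|^2,\qquad k\ge K. \tag{6}$$

### 2.1 Analysis: Edge Inputs

Let $u_1,\dots,u_N$ be the coordinate vectors and $\mathbf 1$ their sum. An *edge* is a vector $u_a-u_b$ with $a\ne b$. The *path edges* are $u_a-u_{a+1}$, $1\le a<N$.

Fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with $1\le\lambda_n\le2$. At each time choose an edge $g_k=u_{a_k}-u_{b_k}$, a *strength* $0\le\tau_k\le\min(\mu,1)/8$ and a *tilt* $|\epsilon_k|\le1/2$. The corresponding *edge input* is

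$$X_k=(\tau_k/\mu)^{1/2}\Lambda^{1/2}\big(\exp(-\epsilon_k/2)\,u_{a_k}-\exp(\epsilon_k/2)\,u_{b_k}\big). \tag{7}$$

It is real and satisfies $\|X_k\|\le1$. A step is *idle* if $\tau_k=0$ and *active* otherwise.

When the tilts are zero, $\Lambda^{1/2}V_k$ evolves by the matrices

$$A_k=I-\tau_k\Lambda D_kg_kg_k^T,$$

which are nonnegative and have unit row sums. They define a random walk on the taps, running backward in time. Its distributions are probability row vectors $\ell_k$ satisfying

$$\ell_k=\ell_{k+1}A_k=\ell_{k+1}-j_kg_k^T,\qquad j_k=\tau_k\,\ell_{k+1}\Lambda D_kg_k. \tag{8}$$

The scalar $j_k$ is the *current* from $a_k$ to $b_k$. The matrices $A_k$ and the currents are always defined without the tilts. The first lemma shows that tilting along a current produces growth.

**Lemma 1** *Apply an edge input with $V_0=\mathbf 1$. For every realization of the schedule and all probability vectors $\ell_0,\dots,\ell_n$ satisfying (8),*

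$$\log\|V_n\|\ge\sum_{k<n}\big(\epsilon_kj_k-6\tau_k\epsilon_k^2\big)-\tfrac12\log2. \tag{9}$$

*Proof:* See Appendix A.

Let $\pi$ be the probability row vector with $\pi_n$ proportional to $1/(\lambda_np_n)$. Then $\pi\Lambda\Pi g=0$ for every edge $g$, so $\pi$ carries no current in the averaged system. The second lemma shows that any dependence disturbs this balance.

**Lemma 2** *Let $r<\infty$, let $t_1<\dots<t_r$ be times for which (4) holds, and let $\Lambda=\operatorname{diag}(2,1,\dots,1)$. There are edges $\gamma_1,\dots,\gamma_r$ such that*

$$\kappa\stackrel{\rm def}{=}E\big[\pi(\Lambda D_{t_r}\gamma_r\gamma_r^T)\cdots(\Lambda D_{t_2}\gamma_2\gamma_2^T)\Lambda D_{t_1}\gamma_1\big]\ne0. \tag{10}$$

*Proof:* See Appendix A.

The input segment that applies $\gamma_s$ at time $t_s$, all with a common strength $\tau$, and is idle in between will be called the *probe*.

### 2.2 Analysis: Ergodic Schedules

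**Theorem 1** *Let the schedule be stationary and ergodic with $r<\infty$. For every $\mu>0$ there is a real, persistently exciting input such that, from $V_0=\mathbf 1$,*

$$\liminf_{n\to\infty}\frac1n\log\|V_n\|>0\qquad\text{almost surely.}$$

*If every power $T^L$, $L\ge1$, is ergodic, the input can be taken periodic.*

*Proof:* See Appendix B.

**Corollary 1** *For a stationary ergodic block schedule the following are equivalent.*

*(a) The block choices are i.i.d.*

*(b) For every $0<\mu<2$, every persistently exciting input and every $V_0$, $E\|V_k\|^2\to0$ exponentially fast.*

*(c) There is a $\mu>0$ such that, for every persistently exciting input and every $V_0$, the sequence $V_k$ is bounded with positive probability.*

*Proof:* For uniform probabilities, (a) $\Rightarrow$ (b) is Theorem 1 of [5]. In general, independence and (5) give

$$EQ(V_{k+1})\le EQ(V_k)-\mu(2-\mu)E|e_k|^2.$$

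Summing over $K$ steps and using (6) gives $(1+c)EQ(V_k)\le EQ(V_{k-K})$ for some $c>0$, which proves (b). If (b) holds, then $\sum_k\|V_k\|^2<\infty$ almost surely, so (c) holds. Finally, Theorem 1 gives (c) $\Rightarrow$ (a). □

In particular, a schedule that satisfies (c) and uses all blocks equally often must be SPU-LMS itself. It consumes the full $\log_2P$ random bits per iteration.

## 3 Analysis: Mixing Schedules

Let $\phi(m)$ be the supremum of $|\Pr(B\mid A)-\Pr(B)|$ over all $k$, all events $A$ of positive probability determined by $(D_i)_{i\le k}$, and all events $B$ determined by $(D_i)_{i\ge k+m}$. We use the standard inequality [7]

$$|E[\xi\zeta]-E[\xi]E[\zeta]|\le2\phi(m)\,\|\xi\|_\infty\,E|\zeta|. \tag{11}$$

Here $\zeta$ is real, integrable and determined by $(D_i)_{i\le k}$, and $\xi$ is real, bounded and determined by $(D_i)_{i\ge k+m}$. For vectors and matrices we apply (11) entrywise. A schedule is *finitely dependent* if $\phi(m)=0$ for all large $m$.

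We make the following assumption.

- **(M)** The law of the schedule is invariant under $T^q$ for some $q\ge1$. If $r=\infty$, the schedule is finitely dependent. If $r<\infty$, then

$$\sum_{m\ge1}m^{r-2}\phi(m)<\infty. \tag{12}$$

In this section the positive constants $c$, $C$ and $\mu_0<1$ depend only on the law of the schedule. When $r=\infty$, the powers $\mu^{2r-1}$ and $\mu^{2r-2}$ are read as zero.

### 3.1 Stability Analysis

**Lemma 3** *Under (M) there are $C$ and $\mu_0$ such that, for all $0<\mu\le\mu_0$, all inputs and all $n$,*

$$EQ(V_n)+\mu\sum_{k<n}E|e_k|^2\le Q(V_0)+C\mu^{2r-1}\sum_{k<n}E\|V_k\|^2. \tag{13}$$

*Proof:* See Appendix C.

**Theorem 2** *Under (M) there are $C$ and $\mu_0$ such that the following hold for $0<\mu\le\mu_0$.*

*(i) Every input satisfies $E\|V_n\|^2\le C\exp(C\mu^{2r-1}n)\|V_0\|^2$.*

*(ii) If the input is $(K,\alpha)$-exciting and $\alpha\ge C(1+\mu K)^2\mu^{2r-2}$, then $\sum_kE\|V_k\|^2<\infty$. Hence $V_k\to0$ in mean square and almost surely.*

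*Proof:* Since $\|V\|^2\le Q(V)\le\|V\|^2/\min_np_n$, part (i) follows from (13) and the discrete Gronwall inequality. For (ii), summing (6) gives

$$\sum_{k<n}E\|V_k\|^2\le\sum_{k<K}E\|V_k\|^2+\frac{(1+\mu K)^2}{\alpha}\sum_{k<n}E|e_k|^2.$$

Insert this in (13), and take the constant in (ii) at least twice that in (13). The sum of the $E|e_k|^2$ then appears on the right with coefficient at most $\mu/2$. It is therefore bounded uniformly in $n$, and so is the sum of the $E\|V_k\|^2$. □

Under (M), each fixed persistently exciting input is thus handled by a small enough step size. The dependence of the input on $\mu$ in Theorem 1 cannot be removed.

### 3.2 Divergence Analysis

**Lemma 4** *Assume (M) and $r<\infty$. Consider an edge input whose edges, strengths and tilts have period $L$, a multiple of $q$, and whose strengths lie in $\{0,\tau\}$. There is a solution of (8), not depending on the tilts, such that $\ell_k$ is determined by $(D_i)_{i\ge k}$ and $\ell_{k+L}=\ell_k\circ T^L$.*

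*Put $\rho_k=E\ell_k$ and $J_k=Ej_k$. From $V_0=\mathbf 1$, almost surely,*

$$\liminf_{n\to\infty}\frac1n\log\|V_n\|\ge\frac1L\sum_{k<L}\big(\epsilon_kJ_k-6\tau_k\epsilon_k^2\big). \tag{14}$$

*With $G_i=\Lambda D_ig_ig_i^T$ and $z_k=\Lambda(D_k-\Pi)g_k$, every active time $k$ satisfies*

$$J_k=\tau\rho_{k+1}\Lambda\Pi g_k+(-1)^{r-1}\tau^r\sum_{k<k_1<\dots<k_{r-1}}E\big[\ell_{k_{r-1}+1}G_{k_{r-1}}\cdots G_{k_1}z_k\big]. \tag{15}$$

*The sum runs over active times. Each summand is at most $C\phi(m)$ in absolute value, where $m$ is the largest gap in $k,k_1,\dots,k_{r-1}$.*

*Proof:* See Appendix D.

Formula (15) explains the exponent. The dependence contributes a current of order $\tau^r$, and the best tilt in (14) converts a current $J$ into growth of order $J^2/\tau$.

**Theorem 3** *Assume (M) and $r<\infty$. There are $c$, $\mu_0$ and an integer $L$, depending only on the law of the schedule, with the following property. For every $0<\mu\le\mu_0$ there is a real, $L$-periodic, $(L,c\mu^{2r-2})$-exciting input such that, from $V_0=\mathbf 1$,*

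$$\liminf_{n\to\infty}\frac1n\log\|V_n\|\ge c\mu^{2r-1}\qquad\text{almost surely.}$$

*Proof:* See Appendix D.

**Corollary 2** *Assume (M) and $r<\infty$.*

*(i) As $\mu\to0$, the worst exponential growth rate over all inputs and initial errors is $\Theta(\mu^{2r-1})$, both almost surely and in mean square.*

*(ii) With $L$ as in Theorem 3, let $\mu^*(\alpha)$ be the largest number such that every smaller step size gives mean-square convergence for all $(L,\alpha)$-exciting inputs. Then $\mu^*(\alpha)=\Theta(\alpha^{1/(2r-2)})$ as $\alpha\to0$.*

*Proof:* Combine Theorems 2 and 3. The mean-square upper bound gives an almost sure one by Markov's inequality and the Borel–Cantelli lemma. The almost sure lower bound gives a mean-square one, since $\|V_n\|\ge\exp(c\mu^{2r-1}n/2)$ with probability tending to one. □

**Corollary 3** *Consider a finitely dependent schedule whose law is invariant under some $T^q$. There is a step size at which it converges in mean square for every persistently exciting input if and only if $r=\infty$.*

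*Proof:* Sufficiency is Theorem 2(ii). If $r<\infty$, Theorem 3 gives divergence for $\mu\le\mu_0$. For $\mu>\mu_0$, multiply the input constructed for $\mu_0$ by $(\mu_0/\mu)^{1/2}$. □

## 4 Discussion and Examples

### 4.1 Examples of Schedules

**Example 1: Periodic schedules.** A periodic sequence that visits all blocks, started at a uniformly random phase, is stationary and ergodic but not i.i.d. Theorem 1 gives a single input on which the filter diverges for every phase. This covers S-LMS, and also a finite-state pseudo-random generator running on a cycle. The theorem gives no useful rate for a generator of very long period.

**Example 2: Reshuffling and Markov selection.** *Random reshuffling* divides time into epochs $\{mP,\dots,mP+P-1\}$ and uses an independent uniform permutation of the blocks in each. It satisfies (M) with $r=2$. So does every stationary, irreducible, aperiodic Markov chain on the blocks that is not i.i.d. Their worst growth exponent is $\Theta(\mu^3)$.

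**Example 3: Every finite order occurs.** Label the blocks modulo $P$. In independent epochs of length $r$, draw the labels uniformly subject to their sum being zero. This schedule satisfies (M) and has order $r$. Its entropy rate is $(1-1/r)\log_2P$ and its worst growth exponent is $\Theta(\mu^{2r-1})$.

**Example 4: Overlapping subsets.** The conclusion of [5] mentions subsets that do not come from one partition. For these, $r=\infty$ is weaker than independence of the masks. Let $s_k$ be independent fair signs and put

$$C_{+1}=\operatorname{diag}(1,1,-1,-1),\quad C_{-1}=\operatorname{diag}(1,-1,1,-1),\quad D_k=\tfrac12(I+s_kC_{s_{k+1}}).$$

The mask $D_k$ determines whether tap 1 is updated at time $k+1$. However, every product $\prod_i(D_{t_i}(n_i)-\frac12)$ with $t_1<t_2<\cdots$ has mean zero, because $s_{t_1}$ occurs in it only once, as a factor. Hence $r=\infty$, and this dependent schedule is stable in the sense of Corollary 3.

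### 4.2 A Two-Tap Filter

The instability of reshuffling can be checked by hand in the mean. Let $N=P=2$ and $\nu=\mu/5$. Let the input alternate between $x/\sqrt5$ and $y/\sqrt5$, where $x=(1,\,2-h)^T$ and $y=(1,\,2)^T$. Averaging over the two update orders, the mean transition matrix $\bar A$ of one epoch satisfies

$$I-\bar A=\frac\nu2\Big[\big(x-\nu y_1y_2(x_2,x_1)^T\big)x^T+yy^T\Big].$$

Therefore

$$\det(I-\bar A)=\frac{\nu^2}4\,h\,\big((1+4\nu)h-6\nu\big).$$

For $0<h<6\nu/(1+4\nu)$ the input is persistently exciting and the determinant is negative. Thus $\bar A$ has a real eigenvalue greater than one, whatever the step size. For small $\nu$ and $h=3\nu$, this eigenvalue is $1+\frac9{20}\nu^3+O(\nu^4)$. SPU-LMS converges on the same input whenever $\mu<2$.

### 4.3 A Tapped Delay Line

Reshuffling also fails when $X_k=[x_k,\dots,x_{k-N+1}]^T$ comes from a scalar signal.

**Proposition 1** *Let $N\ge2P$ be a multiple of $P$, let the blocks be the residue classes of the taps modulo $P$, and use random reshuffling. Let $x_k$ have period $N$, with*

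$$x_0=\frac{\exp(-\epsilon/2)}{\sqrt8},\qquad x_1=-\frac{\exp(\epsilon/2)}{\sqrt8},\qquad x_2=\dots=x_{N-1}=0,\qquad\epsilon=\frac{\mu}{96NP^2}.$$

*There is $c=c(N,P)>0$ such that, for all sufficiently small $\mu$, this input is persistently exciting and $\liminf_n\frac1n\log\|V_n\|\ge c\mu^3$ almost surely from $V_0=\mathbf 1$.*

*Proof:* See Appendix E.

## 5 Conclusion

Among stationary ergodic block schedules, independence is necessary and sufficient for one step size to serve all bounded, persistently exciting inputs. Under the mixing condition (M), the cost of dependence is set by a single integer $r$. The worst growth exponent has order $\mu^{2r-1}$, and excitation of order $\mu^{2r-2}$ over a fixed window overcomes it.

The constants depend on the law of the schedule, and their dependence on $N$ and $P$ has not been optimized. Whether Corollary 1 remains true when inputs are restricted to a tapped delay line is left open.

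## APPENDICES

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Put $Z_k=\Lambda^{1/2}V_k$. By (2) and (7), $Z_{k+1}=\hat A_kZ_k$, where $\hat A_k$ differs from $A_k$ in at most two diagonal entries. Write $a=a_k$, $b=b_k$ and $t_i=\tau_k\lambda_iD_k(i)\le2\tau_k\le1/4$. The entries $1-t_a$ and $1-t_b$ are replaced by $1-t_a\exp(-\epsilon_k)$ and $1-t_b\exp(\epsilon_k)$.

Thus $\hat A_k$ is nonnegative and has the same zero pattern as $A_k$. Since $Z_0\ge\mathbf 1$ entrywise,

$$\sqrt2\,\|V_n\|\ge\ell_nZ_n\ge\ell_n\hat A_{n-1}\cdots\hat A_0\mathbf 1.$$

Give the path $(i_n,\dots,i_0)$ the probability $\ell_n(i_n)\prod_kA_k(i_{k+1},i_k)$. Under this measure $i_k$ has distribution $\ell_k$, and the right side above is the mean of $\prod_k\hat A_k(i_{k+1},i_k)/A_k(i_{k+1},i_k)$. By Jensen's inequality its logarithm is at least

$$\sum_{k<n}\sum_i\ell_{k+1}(i)A_k(i,i)\log\frac{\hat A_k(i,i)}{A_k(i,i)}.$$

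For $0\le t\le1/4$ consider

$$\psi(\epsilon)=(1-t)\log\frac{1-t\exp(\epsilon)}{1-t}.$$

We have $\psi(0)=0$ and $\psi'(0)=-t$. For $|\epsilon|\le1/2$,

$$|\psi''(\epsilon)|=\frac{(1-t)\,t\exp(\epsilon)}{(1-t\exp(\epsilon))^2}\le6t.$$

Hence $\psi(\epsilon)\ge-t\epsilon-3t\epsilon^2$. The $k$th term of the sum is therefore at least

$$\epsilon_k\big(\ell_{k+1}(a)t_a-\ell_{k+1}(b)t_b\big)-3\epsilon_k^2\big(\ell_{k+1}(a)t_a+\ell_{k+1}(b)t_b\big)\ge\epsilon_kj_k-6\tau_k\epsilon_k^2.\qquad\square$$

The proof of Lemma 2 needs an algebraic fact.

**Lemma 5** *Let $\Lambda=\operatorname{diag}(2,1,\dots,1)$. Let $F:\{1,\dots,N\}^m\to\mathbb R$ sum to zero in each of its first $m-1$ variables separately. Suppose that, for all edges $\gamma_1,\dots,\gamma_m$,*

$$\sum_{n_1,\dots,n_m}F(n_1,\dots,n_m)\,\gamma_1(n_1)\prod_{s=2}^m\lambda_{n_{s-1}}\gamma_s(n_{s-1})\gamma_s(n_s)=0. \tag{16}$$

*Then $F$ does not depend on $n_m$.*

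*Proof:* For $m=1$, (16) says $F(a)=F(b)$ for all $a,b$. Let $m\ge2$, fix $\gamma_m=u_a-u_b$, and define

$$F'(n_1,\dots,n_{m-1})=\lambda_{n_{m-1}}\gamma_m(n_{m-1})\big[F(n_1,\dots,n_{m-1},a)-F(n_1,\dots,n_{m-1},b)\big].$$

This function satisfies the hypotheses with $m-1$ in place of $m$. By induction it does not depend on $n_{m-1}$.

Fix $n_1,\dots,n_{m-2}$ and denote the bracket by $\Delta(n_{m-1})$. Then $F'$ equals $\lambda_a\Delta(a)$ at $a$, equals $-\lambda_b\Delta(b)$ at $b$, and vanishes at every other tap. If $N\ge3$, this forces $\Delta(a)=0$. If $N=2$, the zero-sum hypothesis gives $\Delta(b)=-\Delta(a)$. Then $(\lambda_a-\lambda_b)\Delta(a)=0$, and again $\Delta(a)=0$.

We have shown that $F(\dots,a,b)=F(\dots,a,a)$ for all $a\ne b$, which is the claim. □

*Proof of Lemma 2:* Put

$$\delta(n_1,\dots,n_r)=E\prod_sD_{t_s}(n_s)-\prod_sp_{n_s}.$$

By the choice of times, $\delta\not\equiv0$. Since $\sum_nD_t(n)=\sum_np_n=M$ and $r$ is minimal, $\delta$ sums to zero in each variable.

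The expression inside the expectation in (10) vanishes when all masks are replaced by $\Pi$, because $\pi\Lambda\Pi\gamma_r=0$. Subtract this zero and expand the matrix products. Since $\pi_n\lambda_n$ is proportional to $1/p_n$, we find that $\kappa$ is a positive constant times the left side of (16), with $m=r$ and $F=\delta/p_{n_r}$.

If $\kappa$ vanished for all choices of edges, Lemma 5 would give $\delta=p_{n_r}f(n_1,\dots,n_{r-1})$ for some $f$. Summing over $n_r$ gives $Mf=0$. Then $\delta\equiv0$, a contradiction. □

## B Proof of Theorem 1

Take $\Lambda$ as in Lemma 2. For matrices, let $\|\cdot\|_\infty$ be the maximum absolute row sum. Stochastic matrices have norm one, so the distance between two products of stochastic matrices is at most the sum of the distances between corresponding factors.

We first construct an input segment that resets the walk to $\pi$.

**Lemma 6** *Let the schedule be stationary and ergodic. For every $\eta>0$ there is a finite segment of untilted edge input, in which every path edge is active, whose product $R$ of matrices $A_k$ satisfies $E\|R-\mathbf 1\pi\|_\infty\le\eta$.*

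*Proof:* Fix an edge $g$ and apply it for $ml$ steps with strength $1/(ml)$. This strength is admissible when $ml$ is large. Split the steps into $m$ runs of length $l$. The product over one run is

$$I-m^{-1}\Lambda\bar Dgg^T+O(m^{-2}),$$

where $\bar D$ is the average mask in the run and the remainder is uniform in $l$. Compare each run with the stochastic matrix $\exp(-\Lambda\Pi gg^T/m)$. The expected distance of the whole product from $\exp(-\Lambda\Pi gg^T)$ is then at most $CE\|\bar D-\Pi\|_\infty+C/m$. By the ergodic theorem this can be made arbitrarily small.

Let $S$ be the product of the matrices $\exp(-\Lambda\Pi gg^T)$ over the path edges. It is stochastic and satisfies $\pi S=\pi$. Its diagonal entries and its entries $(a,a\pm1)$ are positive, so $S^n\to\mathbf 1\pi$. Choose $n$ with $\|S^n-\mathbf 1\pi\|_\infty\le\eta/2$. Approximate each of the finitely many exponential factors of $S^n$ as above, with total expected error at most $\eta/2$. □

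*Proof of Theorem 1:* By stationarity we may take $t_1=0$. Give the probe strength $\tau=\min(\mu,1)/8$ and put

$$\Gamma=A_{t_r}\cdots A_{t_2}\Lambda D_0\gamma_1.$$

The entries of $\Gamma$ are at most 2 in absolute value.

Expand $\pi\Gamma$ in powers of $\tau$. Each term of degree less than $r-1$ involves fewer than $r$ masks. By the replacement rule its mean begins with a factor $\pi\Lambda\Pi\gamma_s=0$. Hence

$$E[\pi\Gamma]=(-\tau)^{r-1}\kappa.$$

Let $\sigma\in\{-1,1\}$ be the sign of this number.

Form a *word* consisting of the probe followed by the segment of Lemma 6, with $\eta=\tau^{r-1}|\kappa|/4$. Let $L$ be its length. Give its first step the tilt $\sigma\epsilon$, where $\epsilon>0$ is chosen below, and leave the other steps untilted. With $R$ the reset product of a word starting at time zero, define

$$\Psi=\tau\big(\sigma\pi\Gamma-2\|R-\mathbf 1\pi\|_\infty\big).$$

Then $E\Psi\ge\tau^r|\kappa|/2$. Fix $\epsilon\in(0,1/2]$ so small that $\epsilon E\Psi-6\tau\epsilon^2>0$.

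The input will consist of disjoint copies of the word, with idle steps elsewhere. For a horizon $n$, solve (8) backward from $\ell_n=\pi$. If a copy starts at time $s$ and $s+L\le n$, then

$$\sigma j_s=\sigma\tau\,\ell_{s+L}\big((R\Gamma)\circ T^s\big)\ge\Psi\circ T^s.$$

The inequality holds for any probability vector $\ell_{s+L}$, so no independence is needed. At most one copy is cut by the horizon. Lemma 1 therefore gives

$$\log\|V_n\|\ge\sum_{s<n,\ s\text{ a starting time}}\big(\epsilon\Psi\circ T^s-6\tau\epsilon^2\big)-O(1). \tag{17}$$

If $T^L$ is ergodic, use the starting times $0,L,2L,\dots$. Birkhoff's theorem shows that the right side of (17) grows linearly, almost surely.

In general, note that $T$ has only countably many eigenvalues. Choose an irrational $\beta\in(1/(L+1),1/L)$ such that no $\exp(2\pi\mathrm im\beta)$ with integer $m\ne0$ is among them. The product of $T$ with the circle rotation by $\beta$ is then ergodic. For $\theta\in[0,1)$, start a copy at each $s\ge0$ for which $\theta+s\beta\bmod1$ lies in $[0,\beta)$. Successive starting times differ by $L$ or $L+1$, so the copies are disjoint. By Birkhoff's and Fubini's theorems there is a fixed $\theta$ for which the right side of (17), divided by $n$, converges almost surely to

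$$\beta(\epsilon E\Psi-6\tau\epsilon^2)>0.$$

It remains to check excitation. The path edges span $\mathbf 1^\perp$, and the tilted edge is not orthogonal to $\mathbf 1$. Hence the input vectors of one word span $\mathbb C^N$. Every window of length $2L+2$ contains a full word, so (3) holds. □

## C Proof of Lemma 3

Work in the real space of Hermitian matrices with the Frobenius norm. Put $Y_k=V_kV_k^H$ and define

$$\begin{aligned}
f_k(Y)&=\operatorname{Re}\operatorname{tr}\big((\Pi^{-1}D_k-I)X_kX_k^HY\big),\\
B_k(Y)&=-D_kX_kX_k^HY-YX_kX_k^HD_k,\\
U_k&=|e_k|^2D_kX_kX_k^HD_k.
\end{aligned}$$

The linear maps $f_k$ and $B_k$ are affine in $D_k$, and $f_k$ vanishes when $D_k$ is replaced by $\Pi$. Moreover,

$$\|f_k\|\le C,\qquad\|B_k\|\le2,\qquad\|B_kY_k\|\le2|e_k|\|V_k\|,\qquad\|U_k\|\le|e_k|^2.$$

Equations (2) and (5) give

$$Y_{k+1}=Y_k+\mu B_kY_k+\mu^2U_k, \tag{18}$$

$$Q(V_{k+1})\le Q(V_k)-(2\mu-C\mu^2)|e_k|^2-2\mu f_k(Y_k). \tag{19}$$

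Let $k=k_0>k_1>\dots>k_{s-1}\ge0$ with $s<r$, and put $\Xi=f_kB_{k_1}\cdots B_{k_{s-1}}$. The replacement rule gives $E\Xi=0$. Since $Y_0$ is deterministic, summing (18) yields

$$E[\Xi Y_{k_{s-1}}]=\sum_{0\le k_s<k_{s-1}}\big(\mu E[\Xi B_{k_s}Y_{k_s}]+\mu^2E[\Xi U_{k_s}]\big).$$

Suppose first that $r<\infty$. Applying this identity for $s=1,\dots,r-1$ gives

$$\begin{aligned}
Ef_k(Y_k)={}&\mu^{r-1}\sum_{k>k_1>\dots>k_{r-1}\ge0}E\big[f_kB_{k_1}\cdots B_{k_{r-1}}Y_{k_{r-1}}\big]\\
&+\sum_{s=1}^{r-1}\mu^{s+1}\sum_{k>k_1>\dots>k_s\ge0}E\big[f_kB_{k_1}\cdots B_{k_{s-1}}U_{k_s}\big].
\end{aligned} \tag{20}$$

Consider a term with times $k_0>\dots>k_s$, and cut its product at a largest gap $m=k_{i-1}-k_i$. The left factor $f_kB_{k_1}\cdots B_{k_{i-1}}$ involves $i\le r-1$ masks, so it has mean zero. The right factor is determined by the masks up to time $k_i$. By (11), the expectation is bounded in absolute value by

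$$C2^s\phi(m)\,E\big[|e_{k_s}|\|V_{k_s}\|\big]\qquad\text{or}\qquad C2^s\phi(m)\,E|e_{k_s}|^2$$

in the first and second lines of (20), respectively. Here $C$ does not depend on $s$.

Define

$$\Phi_s=\sum_{m_1,\dots,m_s\ge1}\phi\big(\max_im_i\big)\le s\sum_{m\ge1}m^{s-1}\phi(m).$$

By (12) this is finite for $s\le r-1$. Sum the bounds over $k<n$, indexing each term by its earliest time and its gaps. This gives

$$\sum_{k<n}|Ef_k(Y_k)|\le C(2\mu)^{r-1}\Phi_{r-1}\sum_{k<n}E\big[|e_k|\|V_k\|\big]+C\mu\sum_{s=1}^{r-1}(2\mu)^s\Phi_s\sum_{k<n}E|e_k|^2. \tag{21}$$

Together with (19), for $\mu\le1$,

$$EQ(V_n)\le Q(V_0)-(2\mu-C\mu^2)\sum_{k<n}E|e_k|^2+C\mu^r\sum_{k<n}E\big[|e_k|\|V_k\|\big].$$

Take $C\mu_0\le1/2$ and use

$$C\mu^r|e_k|\|V_k\|\le\frac\mu2|e_k|^2+\frac{C^2}2\mu^{2r-1}\|V_k\|^2.$$

This proves (13).

Now let $r=\infty$, with $\phi(m)=0$ for $m>d$, where $d\ge1$. For each $k$ the expansion can be continued until no earlier times remain. The first line of (20) is then absent, and so is the first term of (21). Since $\Phi_s\le d^s$, we have $\sum_{s\ge1}(2\mu)^s\Phi_s\le1$ for $\mu\le1/(4d)$. Substitution in (19) proves (13) without its last term, for sufficiently small $\mu_0$. □

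## D Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4:* The random probability row vectors determined by $(D_i)_{i\ge0}$ form a convex, weakly compact subset of the Hilbert space of square-integrable random vectors. The bounded linear map

$$\ell\mapsto(\ell\circ T^L)A_{L-1}\cdots A_0$$

preserves this set. Any weak limit point of the Cesàro means of an orbit is a fixed point; call it $\ell_0$. Put $\ell_{mL}=\ell_0\circ T^{mL}$ and define the remaining $\ell_k$ by (8). This solution has the stated properties.

Since $\phi(m)\to0$, the transformation $T^L$ is ergodic. Lemma 1 and Birkhoff's theorem give (14).

At an active time, $J_k=\tau\rho_{k+1}\Lambda\Pi g_k+\tau E[\ell_{k+1}z_k]$. Let $k=k_0<\dots<k_s$ be active times with $s\le r-2$, and put $\zeta=G_{k_s}\cdots G_{k_1}z_k$. The replacement rule gives $E\zeta=0$, so $E[\ell_n\zeta]\to0$ by (11). By (8),

$$\ell_{k_s+1}=\ell_n-\tau\sum_{k_s<i<n,\ i\text{ active}}\ell_{i+1}G_i.$$

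Consequently

$$E[\ell_{k_s+1}\zeta]=-\tau\sum_{i>k_s,\ i\text{ active}}E[\ell_{i+1}G_i\zeta].$$

Applying this identity for $s=0,\dots,r-2$ gives (15).

Finally, cut a summand at its largest gap $m$. The earlier factor contains $z_k$ and involves fewer than $r$ masks, so it has mean zero. Both factors are bounded. Thus (11) gives the bound $C\phi(m)$, and (12) gives absolute convergence of all the sums. □

*Proof of Theorem 3:* Take $\Lambda$, $\gamma_s$ and $\kappa$ from Lemma 2, and put $\tau=\mu/8$. Let $d$ be a large integer. One period of the input consists of the following *items*, all of strength $\tau$:

- one step for each of the $N-1$ path edges;
- one *reference step* with edge $\gamma_1$;
- the probe, translated by a multiple of $q$.

Separate consecutive items, including those in adjacent periods, by at least $d$ idle steps. Make the period $L$ a multiple of $q$. Then $L$ depends on $d$ but not on $\tau$, and each period has $N+r$ active steps. The constants in the $O(\cdot)$ terms below depend on neither $d$ nor $\tau$.

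Put $c_1=\min(1,|\kappa|/8)$. We claim that, for large $d$ and all sufficiently small $\tau$,

$$\max_k|J_k|\ge c_1\tau^r. \tag{22}$$

Suppose not. By (8), $\rho_k-\rho_{k+1}=-J_kg_k^T$. By periodicity,

$$\rho_k-\rho_{k'}=O(\tau^r)\qquad\text{for all }k,k'. \tag{23}$$

The sum in (15) is $O(1)$, so $\rho_{k+1}\Lambda\Pi g_k=O(\tau^{r-1})$ at every active time. Apply this to the path edges and use (23). For every $k$, the numbers $\rho_k(n)\lambda_np_n$, $1\le n\le N$, then agree to within $O(\tau)$. Since $\rho_k$ is a probability vector,

$$\rho_k=\pi+O(\tau). \tag{24}$$

Let $\omega(d)=\sum_{m>d}m^{r-2}\phi(m)$, which tends to zero. The summands of (15) whose times meet more than one item contribute $O(\omega(d))$ in total. At the reference time $k'$ every summand is of this kind. Hence

$$J_{k'}=\tau\rho_{k'+1}\Lambda\Pi\gamma_1+\tau^rO(\omega(d)).$$

At the first time $k$ of the probe there is exactly one further summand, formed by the $r$ times of that probe. The probe is followed by $d$ idle steps, so $\ell_{k_{r-1}+1}=\ell_{k_{r-1}+d+1}$. By (11) and (24), this summand equals

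$$\pi E[G_{k_{r-1}}\cdots G_{k_1}z_k]+O(\tau)+O(\omega(d)).$$

The leading term is $\kappa$. Indeed, it differs from (10) by a term in which $D_{t_1}$ is replaced by $\Pi$, and that term vanishes by the replacement rule. Subtracting the two currents and using (23), we obtain

$$J_k-J_{k'}=\tau^r\big[(-1)^{r-1}\kappa+O(\tau)+O(\omega(d))\big].$$

For large $d$ and small $\tau$, the absolute value is at least $\tau^r|\kappa|/2>2c_1\tau^r$. This contradiction proves (22). Fix such a $d$, and with it $L$.

Choose a time in the period at which $|J_k|\ge c_1\tau^r$. At this time in every period, use the tilt

$$\epsilon=\operatorname{sign}(J_k)\,c_1\tau^{r-1}/12,$$

and leave all other steps untilted. By (14), the almost sure growth rate is at least $c_1^2\tau^{2r-1}/(24L)$.

For the excitation bound, form the square matrix whose columns are the path edges and the tilted edge. Its entries are bounded, and its determinant has absolute value $|\exp(\epsilon/2)-\exp(-\epsilon/2)|\ge|\epsilon|$. Its least singular value is therefore at least $c|\epsilon|$. Since $\tau/\mu=1/8$ and $\Lambda\ge I$, the input is $(L,c\mu^{2r-2})$-exciting after decreasing $c$. □

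## E Proof of Proposition 1

Number the taps $0,\dots,N-1$ and read tap indices modulo $N$. The regressors form an edge input with

$$\Lambda=I,\qquad g_k=u_k-u_{k-1},\qquad\tau=\mu/8,$$

and constant tilt $\epsilon$. One period forms a circulant matrix whose singular values are $|x_0+x_1w|$, where $w^N=1$. They are nonzero because $|x_0|\ne|x_1|$, so the input is persistently exciting.

Apply Lemma 4 with $r=2$ and $L=N$. In (15), a time $k_1$ in a later epoch than $k$ contributes zero by independence. Within the epoch, $1\le k_1-k\le P-1\le N-2$. Thus $g_{k_1}^Tz_k=0$ unless $k_1=k+1$, in which case it equals $-(D_k(k)-1/P)$. Let $\chi_k$ be one if $k$ and $k+1$ lie in the same epoch, and zero otherwise. Then

$$J_k=\frac\tau P\rho_{k+1}g_k+\tau^2\chi_kE\big[\ell_{k+2}D_{k+1}g_{k+1}\,(D_k(k)-1/P)\big]. \tag{25}$$

Periodicity of $\rho_k$ and (8) give $\sum_{k<N}J_kg_k=0$. Hence all $J_k$ equal one number $J$, and the vectors $\rho_k$ differ from one another by $O(|J|)$. Since $\sum_{k<N}g_k=0$, the first terms in (25) sum over a period to $O(\tau|J|)$. It follows that $J=O(\tau^2)$. Then (25) gives $\rho_{k+1}g_k=O(\tau)$, and therefore

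$$\rho_k=\mathbf 1^T/N+O(\tau).$$

Suppose $\chi_k=1$. The vector $\ell_{k+2}$ differs by $O(\tau)$ from the value of $\ell$ at the start of the next epoch, and that value is independent of $D_k$ and $D_{k+1}$. The expectation in (25) is consequently

$$\frac1NE\big[(D_{k+1}(k+1)-D_{k+1}(k))(D_k(k)-1/P)\big]+O(\tau)=\frac1{NP(P-1)}+O(\tau).$$

Here we used that taps $k$ and $k+1$ belong to different blocks and that no block is repeated within an epoch.

Each period contains $N(P-1)/P$ times with $\chi_k=1$. Summing (25) gives

$$J=\frac{\tau^2}{NP^2}+O(\tau^3).$$

Since $\epsilon=\tau/(12NP^2)$, the growth rate in (14) is at least

$$\epsilon J-6\tau\epsilon^2=\frac{\tau^3}{24N^2P^4}+O(\tau^4).\qquad\square$$

## References

[1] R. Aguech, E. Moulines, and P. Priouret, "On a perturbation approach for the analysis of stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 39, no. 3, pp. 872–899, 2000.

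[2] R. Dallinger, *Stability of Coupled Adaptive Filters*, doctoral dissertation, TU Wien, 2016.

[3] C. R. Doering, W. Horsthemke, and J. Riordan, "Nonequilibrium fluctuation-induced transport," *Phys. Rev. Lett.*, vol. 72, pp. 2984–2987, 1994.

[4] S. C. Douglas, "Adaptive filters employing partial updates," *IEEE Trans. Circuits Syst. II*, vol. 44, no. 3, pp. 209–216, 1997.

[5] M. Godavarti and A. O. Hero III, "Stochastic partial update LMS algorithm," manuscript submitted to *IEEE Trans. Signal Processing*, October 2001. See also "Partial update LMS algorithms," *IEEE Trans. Signal Processing*, vol. 53, no. 7, pp. 2382–2399, 2005. Theorem numbers refer to the manuscript.

[6] L. Guo, L. Ljung, and G. J. Wang, "Necessary and sufficient conditions for stability of LMS," *IEEE Trans. Automatic Control*, vol. 42, no. 6, 1997.

[7] I. A. Ibragimov, "Some limit theorems for stationary processes," *Theory Probab. Appl.*, vol. 7, pp. 349–382, 1962.

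[8] D. Kim, J. Lee, and C. Yun, "Provable benefit of random permutations over uniform sampling in stochastic coordinate descent," arXiv:2505.23152, 2025.

[9] A. Kolmogoroff, "Zur Theorie der Markoffschen Ketten," *Math. Ann.*, vol. 112, pp. 155–160, 1936.

[10] S. Rahav, J. Horowitz, and C. Jarzynski, "Directed flow in nonadiabatic stochastic pumps," *Phys. Rev. Lett.*, vol. 101, 140602, 2008.

[11] M. Rupp, "Adaptive filters: stable but divergent," *EURASIP J. Adv. Signal Process.*, article 104, 2015.

[12] T. Sun, Y. Sun, Y. Xu, and W. Yin, "Markov chain block coordinate descent," arXiv:1811.08990, 2018.

[13] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automatic Control*, vol. 59, no. 2, pp. 437–448, 2014.

[14] H. Yang, T. Ren, J. Jiang, W. Tian, and Y. Peng, "Omni-masked gradient descent: Memory-efficient optimization via mask traversal with improved convergence," arXiv:2603.05960, 2026.
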